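# A Fourth-Root Law for Context Quantization in Universal Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— Context quantization makes universal denoising of continuous-amplitude signals tractable: the noisy symbols are sorted into classes by their quantized neighborhoods, and a context-free denoiser is run in each class. We determine how fine the quantizer must be to match, on every clean sequence, the unquantized sliding window denoisers of order $k$. For a class of smooth channels that includes the Gaussian one, the best quantizer with $L^{2k}$ cells has worst-case excess loss of exact order $\min\{1,\sqrt k/L^2\}$, for $L$ up to a constant times $\sqrt{k/\log k}$. Thus $L\gg k^{1/4}$ is necessary and sufficient, and a scalar quantizer attains the threshold. Below it, there are sequences on which the unquantized context removes essentially all the loss and the quantized context removes essentially none. This persists for quantizers designed with knowledge of the clean sequence, provided their cells come from a class of VC dimension at most $e^{\sqrt k}$. Consequently, $n$ classes cease to suffice at order $(2+o(1))\log n/\log\log n$, and a linear-time scheme reaches this order. Without smoothness, we show that scalar quantization is asymptotically lossless, allowing a doubled window, if and only if it loses $o(1/\sqrt k)$ nats of mutual information per symbol.**

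## I. Introduction

A clean sequence $x^n\in[a,b]^n$ is passed through a known memoryless channel and is to be estimated from the output $Y^n$. Following the DUDE framework [3], [4], a denoiser is judged against the best sliding window rule of order $k$, chosen with knowledge of $x^n$. Sivaramakrishnan and Weissman [2] attained this benchmark for continuous amplitudes, at a cost exponential in $k$. In [1] they proposed quantizing the $2k$ neighbors of each symbol to one of $M$ values, leaving the middle symbol unquantized, and running a context-free denoiser in each class. The resulting scheme has linear complexity, and it has since been used in universal compressed sensing [5].

Such a scheme competes directly only with rules that see the same quantized contexts. The aim announced in [1] is to refine the quantizer until the unquantized benchmark is reached. That work concerns sufficient growth rates, and we know of no necessary condition in the literature. How many classes are actually needed? Does it help to use a vector quantizer, or to train it on the signal?

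Write $M=L^{2k}$, so that $L$ is the number of levels per context symbol. One might expect $L\to\infty$ to suffice, since it makes the distortion per symbol vanish. On the other hand, redrawing each symbol uniformly within its cell reproduces the law of the context only when $L\gg\sqrt k$. We show that the threshold is $k^{1/4}$.

- A fixed scalar quantizer loses $O(\sqrt k/L^2)$ on every sequence (Theorem 1). It yields a linear-time denoiser (Theorem 2).
- No vector quantizer improves this order. When $L\ll k^{1/4}$, the worst-case excess loss tends to the largest value it could have. Both statements extend to quantizers with simple cells, such as tree-structured ones, that are trained on the clean sequence (Theorem 3).
- For channels that need not be smooth, a single-letter condition is necessary and sufficient for a sequence of scalar quantizers to be lossless (Theorem 4).

The exponent comes from two competing quantities. Any quantizer destroys at least a constant times $k/L^2$ nats of information about the clean context, while the information delivered by the channel fluctuates by order $\sqrt k$. A loss smaller than the fluctuation can be made undetectable. A larger loss is fatal for a clean sequence whose windows form a code of rate just below the mutual information.

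The closest results on estimation from quantized data are those of Kipnis and Reeves [6] and Zamir and Feder [7], which compare quantization error with Gaussian noise, and that of Zhu and Lafferty [8] on minimax risk over a ball under a bit budget. The risk comparisons in [6] concern Lipschitz estimators, and the excess risk in [8] is $O(L^{-2})$ regardless of dimension. The sliding window benchmark involves all rules and each individual signal, which is why the dimension enters here. The single-letter information loss of a quantizer is studied in [9].

Several known ideas enter the proofs. Ordentlich [10] used the fact that perturbing a binary symmetric channel by $o(n^{-1/2})$ is invisible over $n$ uses. The $\sqrt k$ fluctuation is the one underlying channel dispersion [11], and triangular interpolation is used to compare experiments in [14]. Our converse treats the quantizer as an oblivious relay [12]. Lemma 2 is a strong converse of the kind studied in [13], with a direct proof that remains effective as the rate grows. Lemma 4 is a one-sided form of soft covering [15], applied in the manner of the rectangle arguments of [16]. Section V uses erasures as in the area theorem [17].

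Section II fixes notation. Sections III and IV contain the direct and converse results, Section V treats general channels, and Section VI checks the hypotheses for Gaussian and uniform noise.

## II. Problem Setting and Notations

The channel output for input $x\in[a,b]$ has law $W_x$ and jointly measurable density $f_x(y)$. For $c\in[a,b]^d$, let $W_c=W_{c_1}\times\cdots\times W_{c_d}$. An input law $P$ induces the output law $PW$, with density $f_P$. Logarithms are natural, and $\|\cdot\|$ denotes total variation distance.

Throughout, $x\mapsto W_x$ is continuous in total variation and $P\mapsto PW$ is one-to-one. The loss $\Lambda:[a,b]^2\to[0,1]$ is continuous and vanishes exactly on the diagonal.

For a context-free rule $g:\mathbb R\to[a,b]$, define

$$\rho_g(x)=\int\Lambda(x,g(y))\,W_x(dy),\qquad r(P)=\min_g\int\rho_g\,dP,\qquad r^*=\max_P r(P).$$

The minimum is attained by the Bayes response $g_P$. The functions $\rho_g$ are equicontinuous, because

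$$|\rho_g(x)-\rho_g(x')|\le\sup_{\hat x}|\Lambda(x,\hat x)-\Lambda(x',\hat x)|+\|W_x-W_{x'}\|.$$

They therefore have finite nets in the supremum norm, and the concave function $r$ is weakly continuous. Also, $r(P)>0$ whenever $P$ has two atoms whose output laws are not mutually singular.

The context at position $i$ is $Y_{(i)}=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$. A quantizer is a Borel map $Q$ from $\mathbb R^{2k}$ to a finite set, and its level sets are its *cells*. The two benchmarks are

$$D_k(x^n)=\inf_g\frac1{n-2k}\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,g(Y_{(i)},Y_i)\big),$$

$$D_k^Q(x^n)=\inf_g\frac1{n-2k}\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,g(Q(Y_{(i)}),Y_i)\big).$$

Randomized rules do not lower either infimum, and $D_k\le D_k^Q\le r^*$. We write $D_k^q$ when $Q$ applies a scalar quantizer $q$ to each coordinate. For a sequence $\mathbf x$ of period $N$, the quantities $D_k(\mathbf x)$ and $D_k^Q(\mathbf x)$ are defined by averaging over one period. They differ from their values at $x^n$ by at most $N/(n-2k)$.

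The direct result uses the following smoothness condition.

**(S)** There are a constant $B$ and a continuous increasing bijection $F:\mathbb R\to(0,1)$ with the following property. Under each $W_x$, the variable $F(Y)$ has a density $w_x$ such that $\sqrt{w_x}$, extended by zero, has a $B$-Lipschitz derivative on $\mathbb R$.

A converse must exclude channels with a finite sufficient statistic. Call a finitely supported law $P$ *regular* if, for some function $\psi$ with values in $[0,1]$ and $X\sim P$, the variable $U=E[\psi(X)\mid Y]$ has a density $v$ with $E\log^2v(U)<\infty$. For such $P$, both $r(P)$ and the mutual information $I(P)=I(X;Y)$ are positive.

**(N)** The regular laws are weakly dense among the laws on $[a,b]$.

The Gaussian channel satisfies both conditions, as shown in Section VI.

## III. Denoising with Scalar-Quantized Contexts

### A. Construction of the Denoiser

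Assume (S). Fix integers $k,L\ge1$ and an accuracy $\eta>0$, and let

$$q_L(y)=\lceil LF(y)\rceil .$$

Choose rules $g_1,\dots,g_J$ whose risk functions form an $\eta$-net of $\{\rho_g\}$. Choose bounded functions $\ell_j$ such that

$$\sup_x\Big|\int\ell_j\,dW_x-\rho_{g_j}(x)\Big|\le\eta. \tag{1}$$

These exist by the Hahn–Banach theorem. Indeed, a signed measure on $[a,b]$ that annihilates every function $x\mapsto\int\ell\,dW_x$ is mapped to zero by the channel, so it is zero by invertibility.

The denoiser has the architecture of [1], with a context-free stage based on estimated losses (cf. [10]).

- For $k<i\le n-k$, compute the class $T_i$ by applying $q_L$ to each coordinate of $Y_{(i)}$.
- For each class $t$, find the index $\hat\jmath(t)$ minimizing $\sum_{i:T_i=t}\ell_j(Y_i)$.
- Output $\hat X_i=g_{\hat\jmath(T_i)}(Y_i)$. At the $2k$ boundary positions, output $a$.

When $L^{2k}\le n$, the class index can be updated with $O(1)$ register operations as the window slides. The scheme then takes $O(Jn)$ operations and function evaluations, where $J$ does not depend on $k$, $L$ or $n$.

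### B. Analysis

We first show that a channel output can be simulated from its quantized value with error of order $L^{-2}$. Put $c_j=(j-\frac12)/L$. Given $q_L(Y)=j$, let

$$\tilde U=c_j+(\xi_1+\xi_2)/L,$$

where $\xi_1,\xi_2$ are independent and uniform on $[-\frac12,\frac12]$. Let $\tilde w_x$ be the density of $\tilde U$ under $W_x$.

**Lemma 1:** For every $x$, $\int(\sqrt{\tilde w_x}-\sqrt{w_x})^2\le32B^2/L^4$.

*Proof:* Fix $u$ and put $\lambda_j=(1-L|u-c_j|)_+$ for $j\in\mathbb Z$. Then $\sum\lambda_j=1$, $\sum\lambda_jc_j=u$, and

$$\tilde w_x(u)=\sum_{j\in\mathbb Z}\lambda_j\,L\int_{(j-1)/L}^{j/L}w_x .$$

Hence $\tilde w_x(u)=E\,s(u+\xi)^2$, where $s=\sqrt{w_x}$ and $\xi$ is a random variable with $E\xi=0$ and $|\xi|\le3/(2L)$.

Since $0\le s(u+t)\le s(u)+s'(u)t+Bt^2/2$ for all $t$, we have Glaeser's inequality $s'(u)^2\le2Bs(u)$. It gives

$$s(u)\le\|s(u)+s'(u)\xi\|_2=\sqrt{s(u)^2+s'(u)^2E\xi^2}\le s(u)+BE\xi^2 .$$

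The Taylor remainder of $s(u+\xi)$ is at most $B\xi^2/2$ in absolute value. By the triangle inequality in $L^2$,

$$\big|\sqrt{\tilde w_x(u)}-s(u)\big|\le\frac{3B}2\cdot\frac9{4L^2}\le\frac{4B}{L^2}.$$

Both densities vanish outside an interval of length $2$. ∎

**Theorem 1:** Under (S), for all $k$, $L$, $n>2k$ and $x^n\in[a,b]^n$,

$$D_k^{q_L}(x^n)-D_k(x^n)\le\frac{8B\sqrt k}{L^2}.$$

*Proof:* From each quantized context symbol, independently form $F^{-1}(\tilde U)$, using an arbitrary value if $\tilde U\notin(0,1)$. The squared Hellinger distance is subadditive over products and bounds the square of the total variation distance. By Lemma 1, the simulated context is therefore within $8B\sqrt k/L^2$ of the true one in total variation, whatever the clean context. Both are independent of $Y_i$.

Feed the simulated context and $Y_i$ to any unquantized rule. The result is a randomized rule based on the quantized context, and its expected loss at each position is larger by at most $8B\sqrt k/L^2$. ∎

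Adding the cost of learning within the classes gives a guarantee against the unquantized benchmark.

**Theorem 2:** Under (S), there is a constant $C_\eta$, independent of $k,L,n$, such that for every $x^n$,

$$E\,\frac1n\sum_{i=1}^n\Lambda(x_i,\hat X_i)\le D_k(x^n)+\frac{8B\sqrt k}{L^2}+3\eta+C_\eta\sqrt{\frac{kL^{2k}}n}.$$

*Proof:* Let $\beta\ge1$ bound all the $|\ell_j|$, and put

$$n_t=\sum_i\Pr\{T_i=t\},\qquad S_{tj}=\sum_{i:T_i=t}\Lambda(x_i,g_j(Y_i)),\qquad \hat S_{tj}=\sum_{i:T_i=t}\ell_j(Y_i).$$

As $T_i$ is independent of $Y_i$, (1) gives $|ES_{tj}-E\hat S_{tj}|\le\eta n_t$. Summands more than $2k$ apart are independent, so both sums have variance at most $(4k+1)\beta^2n_t$. Bounding the maximal deviations over $j$ by their sums, we obtain

$$ES_{t,\hat\jmath(t)}\le\min_jES_{tj}+2\eta n_t+2J\beta\sqrt{(4k+1)n_t}.$$

By the net property, $\sum_t\min_jES_{tj}\le n(D_k^{q_L}(x^n)+\eta)$. Also $\sum_t\sqrt{n_t}\le\sqrt{L^{2k}n}$, and the boundary contributes at most $2k/n$. Theorem 1 completes the proof. ∎

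## IV. The Limits of Vector Quantization

### A. Construction of the Clean Sequence

Let $(X_j,Y_j)$, $j\le d$, be independent input–output pairs with $X_j\sim P$, and let $\mu=(PW)^d$. Given a quantizer $Q$ on $\mathbb R^d$, let $A$ be the cell containing $Y^d$. Define the information densities

$$\imath(c;y)=\sum_{j=1}^d\log\frac{f_{c_j}(y_j)}{f_P(y_j)},\qquad \imath=\imath(X^d;Y^d),\qquad \imath_Q=\log\frac{W_{X^d}(A)}{\mu(A)}.$$

The construction rests on the fact that every quantizer loses information with high probability.

**Lemma 2:** For each regular $P$ there are constants $c_0\in(0,I(P)/2]$ and $C$ with the following property. If $L\ge1$, $Q$ has at most $L^d$ cells, and $\gamma=c_0d/L^2$, then

$$\Pr\{\imath-\imath_Q<\gamma\}\le C/d+e^{-\gamma/2}.$$

*Proof:* Let $\mathcal X$ be the support of $P$, and let $T=Q(Y^d)$. Let $p_j$ be the law of $X_j$ given $Y_j$, and $\hat p_j$ its law given $(T,X^{j-1})$. Then

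$$\imath-\imath_Q=\sum_j\log\frac{p_j(X_j)}{\hat p_j(X_j)}.$$

Put $h_j=1-\sum_x\sqrt{p_j(x)\hat p_j(x)}$ and $H=\sum_jh_j$. Given $(Y^d,X^{j-1})$, both $p_j$ and $\hat p_j$ are known and $X_j\sim p_j$. The conditional mean of $\sqrt{\hat p_j(X_j)/p_j(X_j)}$ is therefore $1-h_j\le e^{-h_j}$. Successive conditioning gives

$$E\exp\{H-(\imath-\imath_Q)/2\}\le1. \tag{2}$$

We next show that $H$ is large. With $\psi$ and $v$ as in the definition of regularity, put

$$U_j=\sum_x\psi(x)p_j(x),\qquad \hat U_j=\sum_x\psi(x)\hat p_j(x).$$

Then $(U_j-\hat U_j)^2\le\|p_j-\hat p_j\|^2\le2h_j$. The vector $\hat U^d$ is a function of $(T,X^d)$, so it takes at most $(L|\mathcal X|)^d$ values. Thus, when $H\le\gamma$, the vector $U^d$ lies in a fixed union of that many balls of radius $\sqrt{2\gamma}$. Each ball has volume at most $(4\pi e\gamma/d)^{d/2}$.

Let $K=1+E\log v(U_1)$. By Chebyshev's inequality, the joint density $\prod_jv(U_j)$ is at most $e^{Kd}$, except with probability $O(1/d)$. Therefore

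$$\Pr\{H\le\gamma\}\le O(1/d)+\big(|\mathcal X|e^K\sqrt{4\pi ec_0}\big)^d\le C/d$$

if $c_0$ is small enough. By (2) and Markov's inequality, the event $\{H>\gamma,\ \imath-\imath_Q<\gamma\}$ has probability at most $e^{-\gamma/2}$. ∎

Now fix a regular $P$, take $d=2k$, and let $\gamma$ be as in Lemma 2. For a threshold $\tau\ge\gamma/4+\log2$, to be chosen later, set

$$\theta=e^{\tau-\gamma/2},\qquad N'=\lceil e^{\tau-\gamma/4}\rceil,\qquad N=(2k+1)N'. \tag{3}$$

Draw $Z_1,\dots,Z_N$ independently from $P$, and extend them periodically to a sequence $\mathbf Z$. The clean sequence will be a realization of $\mathbf Z$.

Its $N$ clean contexts $Z_{(i)}$ form a codebook. When $\tau<\imath\le\tau+\gamma/2$, the noisy context carries enough information to identify the codeword, and its quantized version does not.

### B. Analysis

The first lemma controls false matches, including those between overlapping windows.

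**Lemma 3:** Let $P$ be any input law and let $(Z_u)$ be independent with law $P$. For $t$ in a finite set of integers, let $Y_t$ be a channel output for the input $Z_{\alpha(t)}$. Let $\beta$ be one-to-one, and suppose that for some $s\ne0$, the equality $\beta(t)=\alpha(t')$ can hold only if $t'=t+s$. Then

$$\Pr\big\{\imath\big((Z_{\beta(t)})_t;(Y_t)_t\big)>\tau\big\}\le e^{-\tau}.$$

*Proof:* By symmetry, assume $s>0$. Consider the product $\prod_tf_{Z_{\beta(t)}}(Y_t)/f_P(Y_t)$. For the largest $t$, the variable $Z_{\beta(t)}$ is independent of all the other variables in the product. Integrating it out replaces its factor by $1$. Repeating this shows that the product has mean $1$, and Markov's inequality applies. ∎

The second lemma says that a cell receives its share of every clean middle symbol. For a Borel set $A$ with $\mu(A)>0$, define

$$\phi_A(c)=\min\{W_c(A)/\mu(A),\,\theta\},\qquad m(A)=\int\phi_A\,dP^d\le1.$$

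Summing over the cells of any quantizer $Q$ gives

$$\sum_A\mu(A)m(A)\ge\Pr\{\imath_Q\le\log\theta\}. \tag{4}$$

**Lemma 4:** Let $P$ be any input law, let $(Z_i,C_i)$, $i\le N'$, be independent with law $P\times P^d$, and let $0\le\rho\le1$. For every $\eta>0$,

$$\Pr\Big\{\frac1{N'}\sum_i\phi_A(C_i)\rho(Z_i)\le m(A)\int\rho\,dP-\eta\Big\}\le\exp\Big(-\frac{\eta^2N'}{2\theta}\Big).$$

*Proof:* Each summand $R$ is nonnegative, has mean $m(A)\int\rho\,dP$, and satisfies $ER^2\le\theta$. Hence $Ee^{-\lambda R}\le\exp(-\lambda ER+\lambda^2\theta/2)$ for $\lambda>0$. Apply the Chernoff bound with $\lambda=\eta/\theta$. ∎

We can now state the main result. The clean sequence is chosen before the quantizer, so the quantizer may depend on it in any way.

**Theorem 3:** Assume (N). Let $L\ge1$, and let $\mathcal A$ be a class of Borel subsets of $\mathbb R^{2k}$ with VC dimension at most $V$, where $V\ge1$. Let $\mathcal Q$ consist of the quantizers having at most $L^{2k}$ cells, all belonging to $\mathcal A$.

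(a) There is $c>0$, depending only on the channel and the loss, such that if $\log(2kV)\le ck/L^2$, then some periodic $\mathbf x$ satisfies

$$D_k^Q(\mathbf x)-D_k(\mathbf x)\ge c\min\Big\{1,\frac{\sqrt k}{L^2}\Big\}\qquad\text{for all }Q\in\mathcal Q.$$

(b) For each $\epsilon>0$ there is $\lambda$, depending only on $\epsilon$, the channel and the loss, such that if $L\le k^{1/4}/\lambda$ and $V\le e^{\sqrt k}$, then some $\mathbf x$ of period at most $e^{\lambda k}$ satisfies

$$D_k(\mathbf x)\le\epsilon,\qquad D_k^Q(\mathbf x)\ge r^*-\epsilon\qquad\text{for all }Q\in\mathcal Q.$$

*Proof:* Use the construction (3). Constants below may depend on $P$. We claim that if $\gamma\ge C_1\log(2kV)$, with $C_1$ large enough, then some realization $\mathbf x$ of $\mathbf Z$ satisfies

$$D_k(\mathbf x)\le r(P)\Pr\{\imath\le\tau\}+C/k, \tag{5}$$

$$D_k^Q(\mathbf x)\ge r(P)\Pr\{\imath\le\tau+\gamma/2\}-C/k\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$

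Put $M=L^{2k}$ and $\eta=e^{-\gamma/16}$. Taking $C_1\ge16$ ensures $\eta\le1/(2k)$.

*Step 1: the unquantized rule.* Given a noisy context $y$, look for $i'\in\{1,\dots,N\}$ with $\imath(Z_{(i')};y)>\tau$. Output $Z_{i'}$ for the first such index. If there is none, apply $g_P$ to the middle symbol.

Since $N>4k$, Lemma 3 applies to every incorrect index. The correct index fails with probability $\Pr\{\imath\le\tau\}$, and this event is independent of the clean and noisy middle symbols. Therefore

$$ED_k(\mathbf Z)\le r(P)\Pr\{\imath\le\tau\}+Ne^{-\tau}, \tag{7}$$

where $Ne^{-\tau}\le2(2k+1)e^{-\gamma/4}\le C/k$.

*Step 2: a net for the cells.* Call $A\in\mathcal A$ *large* if $\mu(A)\ge\eta/M$. Let $p$ be the smallest atom mass of $P$. Then $W_c\le p^{-d}\mu$ for all $c\in\mathcal X^d$. For large sets $A,A'$, this implies

$$\max_{c\in\mathcal X^d}|\phi_A(c)-\phi_{A'}(c)|\le2p^{-d}(M/\eta)\,\mu(A\triangle A').$$

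The right side is at most $\eta$ when $\mu(A\triangle A')\le\zeta:=\eta^2p^d/(2M)$.

Haussler's bound [18] states that a class of VC dimension at most $V$ contains at most $e(V+1)(2e/\zeta)^V$ sets that are pairwise $\zeta$-separated under any given probability measure. Let $\mathcal A_0$ be a maximal $\zeta$-separated family of large sets. Since $1\le\gamma=2c_0k/L^2$, we have $\log(1/\zeta)\le Ck^2$, and so $\log|\mathcal A_0|\le CVk^2$.

Let $\mathcal R$ be the set of functions from $\mathcal X$ to $\eta\mathbb Z\cap[0,1]$. Then $\log|\mathcal R|\le Ck$.

*Step 3: covering all cells at once.* Split the positions into their $2k+1$ residue classes modulo $2k+1$. Within each class, the $N'$ windows are disjoint. Apply Lemma 4 to each residue class, each $A\in\mathcal A_0$ and each $\rho\in\mathcal R$. As $\eta^2N'/\theta\ge e^{\gamma/8}$, the probability of any failure is at most

$$\exp\big(CVk^2-\tfrac12e^{\gamma/8}\big)\le\eta$$

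for $C_1$ large enough. Let $\mathcal G$ be the event that no failure occurs.

Take any large $A$ and any rule $g$. Round $\rho_g$ down to a member of $\mathcal R$, and replace $A$ by its nearest member of $\mathcal A_0$. On $\mathcal G$, this gives

$$\frac1N\sum_{i=1}^N\phi_A(Z_{(i)})\rho_g(Z_i)\ge m(A)r(P)-4\eta. \tag{8}$$

*Step 4: the quantized benchmark.* Given the clean sequence, the context and the middle symbol are independent. Hence

$$D_k^Q(\mathbf Z)=\sum_A\inf_g\frac1N\sum_{i=1}^NW_{Z_{(i)}}(A)\,\rho_g(Z_i),$$

where the sum is over the cells of $Q$. We have $W_c(A)\ge\mu(A)\phi_A(c)$, and the cells that are not large have total $\mu$-measure at most $\eta$. On $\mathcal G$, (8) and (4) therefore give, simultaneously for all $Q\in\mathcal Q$,

$$D_k^Q(\mathbf Z)\ge r(P)\Pr\{\imath_Q\le\tau-\gamma/2\}-5\eta.$$

The probability here refers to the independent pairs $(X_j,Y_j)$, with $Q$ held fixed. Lemma 2 holds for every $Q$ and bounds it below by $\Pr\{\imath\le\tau+\gamma/2\}-C/k$. Thus (6) holds throughout $\mathcal G$.

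Some realization in $\mathcal G$ has $D_k\le ED_k(\mathbf Z)/(1-\eta)$. By (7), it also satisfies (5). This proves the claim.

*Step 5: choosing the threshold.* The variable $\imath$ has mean $dI(P)$ and, as $\mathcal X$ is finite, variance at most $\sigma^2d$ for some constant $\sigma>0$. It lies within $2\sigma\sqrt d$ of its mean with probability at least $3/4$. Cover this range by intervals of length $\gamma/2$. We obtain $\tau$ with

$$|\tau-dI(P)|\le2\sigma\sqrt d,\qquad \Pr\{\tau<\imath\le\tau+\gamma/2\}\ge\frac34\cdot\frac{\gamma}{\gamma+8\sigma\sqrt d}. \tag{9}$$

For (a), fix any regular $P$. If $c$ is small, the hypothesis forces $k$ to be large and $\gamma\ge C_1\log(2kV)$. Since $\gamma\le dI(P)/2$, the threshold in (9) satisfies $\tau\ge\gamma/4+\log2$. Subtract (5) from (6). The probability in (9) is at least a constant times $\min\{1,\sqrt k/L^2\}$. It is also at least a constant times $k^{-1/2}$, so it absorbs the error $2C/k$.

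For (b), choose a regular $P$ with $r(P)\ge r^*-\epsilon/2$, and take $\tau=dI(P)-\gamma/4$. The hypotheses give $k\ge\lambda^4$ and $\gamma\ge2c_0\lambda^2\sqrt k$. For large $\lambda$, the claim therefore applies and $N\le e^{\lambda k}$. Chebyshev's inequality bounds both $\Pr\{\imath\le\tau\}$ and $\Pr\{\imath>\tau+\gamma/2\}$ by $C/\lambda^4$. The result follows from (5) and (6). ∎

Theorem 3 covers the following quantizers.

- *Any fixed quantizer.* Its cells are disjoint, so we may take $V=1$.
- *Trained trees with hyperplane splits.* At depth at most $t$, the cells are intersections of $t$ halfspaces, so $V=O(kt\log(2t))$ [19]. Part (b) allows depth $e^{o(\sqrt k)}$.
- *Table look-ups.* Suppose a fixed program classifies a context by adaptively reading $t$ words of $w$ bits from a table of $S$ words, prepared with knowledge of $\mathbf x$. The addresses read define a refinement of its quantizer with at most $S^t$ cells. These cells belong to a fixed family of at most $(S2^w)^t$ sets, so $V\le t(w+\log_2S)$.

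Some restriction on the cells is unavoidable. An unrestricted quantizer that knows $\mathbf x$ can map each context to the best of the rules $g_1,\dots,g_J$, and so lose at most $\eta$ with $J$ cells. It has then taken over the entire denoising task. In particular, Theorem 3 does not cover nearest-neighbor quantizers with arbitrarily many trained centroids.

Combining the direct and converse results gives the fourth-root law. Define

$$G(k,L)=\inf_Q\ \sup_{n,\,x^n}\big[D_k^Q(x^n)-D_k(x^n)\big],$$

where $Q$ ranges over all quantizers with at most $L^{2k}$ cells.

**Corollary 1:** Under (S) and (N), $G(k,L)\asymp\min\{1,\sqrt k/L^2\}$ for $1\le L^2\le ck/\log(2k)$. As $k\to\infty$,

$$G(k,L_k)\to0\iff L_k/k^{1/4}\to\infty,$$

and $G(k,L_k)\to r^*$ if $L_k/k^{1/4}\to0$.

*Proof:* Apply Theorem 1 with $\lfloor L\rfloor$ levels, and Theorem 3 with $V=1$. ∎

The proof of Theorem 1 bounds the Le Cam deficiency of the quantized context relative to $\{W_c:c\in[a,b]^{2k}\}$, and any such deficiency bounds the excess loss. The smallest deficiency therefore has the same order as $G$ in the stated range. In dimension $d=2k$, asymptotic sufficiency is possible exactly when the number of bits per coordinate exceeds $\frac14\log_2d$ by an amount tending to infinity.

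We also obtain the order at which a table of size $n$ ceases to suffice.

**Corollary 2:** Assume (S) and (N), and fix $\epsilon>0$.

(a) Suppose $k_n\le(2-\epsilon)\log n/\log\log n$. With $L=\lceil(\log n)^{1/4}\rceil$, the denoiser of Section III uses $o(n)$ classes and has expected loss at most $D_{k_n}(x^n)+3\eta+o(1)$, uniformly in $x^n$.

(b) Suppose $(2+\epsilon)\log n/\log\log n\le k_n=o(\log n)$. Let $\mathcal Q_n$ be a nonempty family of quantizers with at most $n$ cells each, all drawn from one class of VC dimension at most $e^{\sqrt{k_n}}$. Then

$$\sup_{x^n}\ \inf_{Q\in\mathcal Q_n}\big[D_{k_n}^Q(x^n)-D_{k_n}(x^n)\big]\to r^*.$$

*Proof:* In (a), $\sqrt{k_n}/L^2\to0$ and $k_nL^{2k_n}\le n^{1-\epsilon/2+o(1)}$, so Theorem 2 applies. In (b),

$$n^{1/(2k_n)}\le(\log n)^{1/(4+2\epsilon)}=o(k_n^{1/4}).$$

Theorem 3(b) applies, and its sequences have period $n^{o(1)}$, so truncation to length $n$ costs $o(1)$. ∎

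For fixed $\eta$, the scheme in (a) runs in linear time. Letting $\eta$ decrease slowly makes its excess loss vanish. The failure in (b) is not caused by sparse statistics, since the rule in every class is chosen with knowledge of the clean sequence.

## V. General Channels

We now drop (S) and (N), and assume only the following in addition to the standing hypotheses.

**(R)** There are probability measures $\nu,\nu'$ and a constant $\kappa$ such that $\chi^2(\nu\|W_x)\le\kappa$ and $\chi^2(W_x\|\nu')\le\kappa$ for all $x$.

The information loss of a scalar quantizer $q$ is

$$\Delta(q)=\sup_P\big[I(X;Y)-I(X;q(Y))\big].$$

For a stationary clean process $\mathbf X$, define $D_k(\mathbf X)$ and $D_k^q(\mathbf X)$ by the expected loss at time $0$. Periodic individual sequences are included by giving them a uniformly random phase.

**Theorem 4:** Under (R), the following are equivalent for any sequence of scalar quantizers $q_k$.

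1. $\sqrt k\,\Delta(q_k)\to0$.
2. $\sup_{\mathbf X}\big[D_{2k}^{q_k}(\mathbf X)-D_k(\mathbf X)\big]\to0$.
3. $\sup_{\mathbf X}\big[\inf_KD_K^{q_k}(\mathbf X)-D_k(\mathbf X)\big]\to0$.

Thus, if the information loss is not $o(1/\sqrt k)$, no enlargement of the window compensates for it.

*Proof:* Both suprema are nonnegative, as i.i.d. processes show. Hence 2 implies 3.

*1 implies 2.* Write $\Delta=\Delta(q_k)$, $\hat Y_i=q_k(Y_i)$ and $X=X_1^{3k}$. For $S\subseteq\{1,\dots,3k\}$, put

$$\Phi(S)=I(X;Y_S)-I(X;\hat Y_S)\ge0.$$

These informations are finite by (R). Let $i\notin S$. Applying the definition of $\Delta$ conditionally on $\hat Y_S$ gives

$$I(X;\hat Y_i\mid\hat Y_S)\ge I(X;Y_i\mid\hat Y_S)-\Delta.$$

Memorylessness gives

$$I(X;Y_i\mid\hat Y_S)=I(Y_i;Y_S\mid\hat Y_S)+I(X;Y_i\mid Y_S).$$

Together, these yield

$$\Phi(S\cup\{i\})-\Phi(S)\le\Delta-I(Y_i;Y_S\mid\hat Y_S). \tag{10}$$

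In particular, $0\le\Phi\le3k\Delta$.

Let $S$ contain each index independently with probability $p$. By (10),

$$\frac d{dp}E\Phi(S)\le3k\Delta-\sum_iE\,I(Y_i;Y_{S\setminus i}\mid\hat Y_{S\setminus i}).$$

Integrate over $p\in[1-\epsilon,1]$, where $0<\epsilon<1$. For some such $p$, the sum is at most $6k\Delta/\epsilon$. Hence, for some $i$ with $k<i\le2k$, its $i$-th term is at most $6\Delta/\epsilon$.

Let $\pi$ and $\hat\pi$ be the laws of $X_i$ given $(S,Y_{S\setminus i})$ and given $(S,\hat Y_{S\setminus i})$, respectively. The $i$-th term is the expected relative entropy of $\pi W$ with respect to $\hat\pi W$. By Pinsker's inequality,

$$E\|\pi W-\hat\pi W\|\le\sqrt{3\Delta/\epsilon}.$$

The input laws form a weakly compact set, $r$ is continuous, and the channel is invertible. There is therefore a nondecreasing concave function $\omega$, with $\omega(0+)=0$, such that $|r(P)-r(P')|\le\omega(\|PW-P'W\|)$. The order-$2k$ window at $i$ contains the whole block, so

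$$D_{2k}^{q_k}(\mathbf X)\le Er(\hat\pi)\le Er(\pi)+\omega\big(\sqrt{3\Delta/\epsilon}\big).$$

To bound $Er(\pi)$, take the order-$k$ context at $i$ and replace each symbol outside $S$ by an independent sample from $\nu$. Given $X$, the resulting symbols are independent with laws $pW_x+(1-p)\nu$. Each has relative entropy at most $\epsilon^2\kappa$ with respect to $W_x$. Applying an order-$k$ rule and using Pinsker's inequality, we get $Er(\pi)\le D_k(\mathbf X)+\epsilon\sqrt{\kappa k}$. Thus

$$D_{2k}^{q_k}(\mathbf X)-D_k(\mathbf X)\le\epsilon\sqrt{\kappa k}+\omega\big(\sqrt{3\Delta/\epsilon}\big).$$

Under condition 1, we can choose $\epsilon$ with $\Delta\ll\epsilon\ll k^{-1/2}$.

*3 implies 1.* Suppose that $\Delta(q_k)\ge\delta/\sqrt k$ along a subsequence, with $\delta>0$. Choose $P_0$ attaining at least half of $\Delta(q_k)$, and let $P$ be the equal mixture of $P_0$ and the uniform law on $\{a,b\}$.

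The functions $I(X;Y\mid q_k(Y))$, $r$ and $I$ are nonnegative and concave in the input law. For the first, this follows by conditioning on the mixture label. Hence

$$\Delta_P:=I(X;Y\mid q_k(Y))\ge\frac{\delta}{4\sqrt k},\qquad r(P)\ge r_0,\qquad I(P)\ge I_0,$$

with $r_0,I_0>0$ independent of $k$. Here we used that $W_a\ne W_b$ and that both dominate $\nu$.

We first prove a substitute for Lemma 2. Let $\imath_1$ be the single-letter information density. Then $Ee^{-\imath_1}\le1$. Factoring the likelihood ratio through $\nu'$ and applying Cauchy–Schwarz gives $Ee^{\imath_1/2}\le\sqrt{1+\kappa}$. The same bounds hold after quantization. Thus both information densities have moments bounded uniformly in $k$.

Their difference $\xi$ satisfies $E\xi=\Delta_P$ and $Ee^{-\xi}\le1$. Since $t+e^{-t}-1\ge\frac13\min\{t^2,|t|\}$, we obtain $E\min\{\xi^2,|\xi|\}\le3\Delta_P$. By Cauchy–Schwarz,

$$E\xi^2\le3\Delta_P+\sqrt{3\Delta_PE|\xi|^3}\le C\sqrt{\Delta_P}.$$

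Take $d=k$, let $Q$ apply $q_k$ coordinatewise, and put $\gamma=\delta\sqrt k/8\le k\Delta_P/2$. Chebyshev's inequality gives

$$\Pr\{\imath-\imath_Q<\gamma\}\le\frac{C}{k\Delta_P^{3/2}}\to0. \tag{11}$$

Choose $\tau$ as in (9), so that $\Pr\{\tau<\imath\le\tau+\gamma/2\}\ge c_1>0$ uniformly in $k$. Define $\theta$ and $N'$ by (3), and note that $N'\to\infty$. Draw $N'$ words of length $k+1$, with independent letters of law $P$. Given these words, let $\mathbf X$ concatenate independent uniform choices among them, with a uniformly random phase. This process is stationary.

For the unquantized rule, test all $(k+1)N'$ hypotheses specifying the current word and the position of time $0$ in it. Each test compares the other $k$ letters with the corresponding outputs, using the threshold $\tau$. Output the letter given by the first passing hypothesis, or use $g_P$ if none passes.

The window meets at most three blocks, whose word indices are distinct except with probability $3/N'$. When they are distinct, Lemma 3 applies to each false hypothesis. As $(k+1)N'e^{-\tau}\to0$, the loss of this rule, averaged over the words, is at most

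$$r(P)\Pr\{\imath\le\tau\}+o(1). \tag{12}$$

For the quantized rule, reveal the phase. The other blocks then become irrelevant. Let $Z_{wj}$ be letter $j$ of word $w$, and let $C_{wj}$ be the remaining letters. For every $K$,

$$D_K^{q_k}(\mathbf X)\ge\frac1{k+1}\sum_j\sum_A\mu(A)\inf_g\frac1{N'}\sum_w\phi_A(C_{wj})\rho_g(Z_{wj}), \tag{13}$$

where $A$ ranges over the cells of $Q$ of positive measure.

Fix $\eta>0$. By equicontinuity, there is a finite set of step functions with values in $[0,1]$, independent of $k$, that contains for each $g$ a function $\rho$ with $\rho_g-\eta\le\rho\le\rho_g$. By Lemma 4, each infimum in (13) is at least $m(A)r(P)-2\eta$ with probability $1-o(1)$, uniformly in $j$ and $A$. It is always nonnegative. By (4) and (11), the expectation of the right side of (13) is therefore at least

$$r(P)\Pr\{\imath\le\tau+\gamma/2\}-2\eta-o(1).$$

Comparing with (12), some choice of words gives

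$$\inf_KD_K^{q_k}(\mathbf X)-D_k(\mathbf X)\ge r_0c_1-2\eta-o(1).$$

For small $\eta$, this contradicts condition 3. ∎

## VI. Examples

*Gaussian noise.* Let $W_x=\mathcal N(x,\sigma_0^2)$. The standing hypotheses hold, and (R) holds with $\nu=\nu'=W_a$.

For (S), take $u=F(y)=(1+e^{-y})^{-1}$. Then

$$\sqrt{w_x(u)}=2\cosh(y/2)\sqrt{f_x(y)},\qquad \frac d{du}=4\cosh^2(y/2)\frac d{dy}.$$

Thus $\sqrt{w_x}$ and its first two derivatives are bounded by $C\exp\{C|y|-y^2/(4\sigma_0^2)\}$, uniformly in $x$. They are bounded and vanish at both ends of $(0,1)$, which proves (S).

For (N), take any finitely supported $P$ with at least two atoms, and let $\psi$ be the indicator of its largest atom $x^*$. The posterior probability $\pi(y)$ of $x^*$ satisfies

$$\frac d{dy}\log\frac{\pi(y)}{1-\pi(y)}=\frac{x^*-E[X\mid Y=y,\ X\ne x^*]}{\sigma_0^2},$$

which lies between two positive constants. Hence $\pi'(y)\ge C^{-1}e^{-C|y|}$, and the density $f_P(y)/\pi'(y)$ of $\pi(Y)$ is bounded. Every such $P$ is therefore regular. All the results above apply to the Gaussian channel, at every noise level.

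*Uniform noise.* Let $W_x$ be uniform on $[x-w,x+w]$, with $2w>b-a$. The channel is continuous in total variation. It is invertible because the characteristic function of the noise has only isolated zeros. Condition (R) holds with $\nu$ uniform on $[b-w,a+w]$ and $\nu'$ uniform on $[a-w,b+w]$.

Let $q$ divide $[a-w,b+w]$ into $L$ equal cells of small width $h$. Given the input, the output is uniform on each cell it meets, apart from at most two boundary cells. Each of these contributes $O(h)$ to the conditional relative entropy from the uniform law on the cell, so $\Delta(q)=O(h)$.

Conversely, let the input be equiprobable on $a$ and $a+h/2$. The first cell has probability of order $h$, and the conditional mutual information within it is a positive absolute constant. Thus $\Delta(q)\asymp1/L$. By Theorem 4, this quantizer is asymptotically lossless exactly when $L/\sqrt k\to\infty$. The jumps in the noise density raise its exponent from $1/4$ to $1/2$.
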